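\documentclass[11pt,a4paper]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\cod}{cod}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Large Cuts in Two Rounds on Triangle-Free Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
We study randomised distributed algorithms for cuts in $d$-regular triangle-free graphs. Hirvonen, Rybicki, Schmid, and Suomela cut an expected fraction $1/2+0.28125/\sqrt d$ of the edges in one round, and tuning their algorithm raises the constant to $C_1=0.33649\ldots$ as $d\to\infty$. We give a \emph{two-round} algorithm with constant $0.385$ for all sufficiently large $d$. It works in the presence of any number of $4$-cycles and $5$-cycles. We also show that two rounds give a constant larger than $C_1$ for \emph{every} $d\ge2$.

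These results are close to the limits of the model, in which nodes have unlimited randomness and message size but no port numbers. No one-round algorithm exceeds $C_1+o(1)$, and for large even $d$ no two-round algorithm guarantees more than $0.407$.

\section{Introduction}

How large a cut can the nodes of a triangle-free graph find if they may talk to their neighbours only \emph{twice}? For large degrees, we determine the advantage over a random cut to within six per cent.

\subsection{Cuts in Regular Triangle-Free Graphs}

Let $G=(V,E)$ be a $d$-regular triangle-free graph, $d\ge2$, and let $N(v)$ be the set of neighbours of $v$. A \emph{cut} is a map $c\colon V\to\{-1,1\}$, and its \emph{weight} $w(c)$ is the fraction of edges $\{u,v\}$ with $c(u)\ne c(v)$. Independent coin flips give expected weight $1/2$. We say that an algorithm \emph{achieves the constant $C$} in degree $d$ if
\[
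 \E[w(c)]\ge\frac12+\frac{C}{\sqrt d}
\]
on every $d$-regular triangle-free graph. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $m(t)=2\Phi(t)-1$.

\subsection{One-Round Algorithms}

Shearer~\cite{shearer} achieved the constant $\sqrt2/8\approx0.177$. Hirvonen et al.~\cite{hrss} achieved $9/32=0.28125$ for every $d\ge2$ with a \emph{threshold rule}: each node draws a random bit, and flips it if too many neighbours drew the same bit. The depth-one quantum algorithm QAOA achieves $0.303$~\cite{wang}. Hyperplane rounding of the explicit vectors of Carlson et al.~\cite{carlson} is also a one-round algorithm, and it achieves $1/\pi\approx0.318$ for every $d$; see~\cite{tpm}.

For large $d$, the threshold rule is the best of these once its threshold is tuned~\cite{hastings,mh}. Its constant tends to
\begin{equation}\label{eq:C1}
 C_1=\max_{t\ge0}\,2\varphi(t)\,m(t)=0.33649\ldots
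\end{equation}
We know of no published bound for all triangle-free graphs with a larger limiting constant, for any number of rounds. In the other direction, Barak and Marwaha~\cite{bm} showed that one-round algorithms, classical or quantum, cannot exceed $1/\sqrt2$.

\subsection{Short Cycles}

A second round is known to help if the girth is at least six. For large $d$, Marwaha~\cite{marwaha} computed a constant of about $0.417$ for two steps of the threshold rule. Thompson, Parekh, and Marwaha~\cite{tpm} proved $\sqrt2/\pi\approx0.450$ for a linear rule. Apte et al.~\cite{apte} refine linear rules with messages that express a node's confidence in its label, again assuming girth six or more.

In a triangle-free graph there are two new obstacles. Because of $5$-cycles, adjacent nodes may share many second neighbours, and anything they both copy from these nodes pushes them to the same side. A node cannot even detect this in two rounds. Because of $4$-cycles, the messages that a node receives in the second round may be strongly dependent.

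\subsection{Our Algorithm}

Each node $v$ draws a uniform bit $S_v\in\{-1,1\}$. In the two rounds it computes
\begin{equation}\label{eq:WY}
 W_v=\frac1{\sqrt d}\sum_{a\in N(v)}S_a
 \qquad\text{and}\qquad
 Y_v=\frac1{\sqrt d}\sum_{a\in N(v)}S_a\,h(W_a).
\end{equation}
Its output is, up to a small smoothing, $\sgn(0.8\,S_v-Y_v)$. For $h=1$ this would be the threshold rule. Our $h$ is an even, bell-shaped function. A neighbour with a nearly balanced neighbourhood is likely to output its own bit, so its vote counts more.

Second neighbours affect only the \emph{sizes} of the votes, and this deals with $5$-cycles. For $4$-cycles we add a fallback rule that turns them into cut edges. We prove the following, in the model of Section~\ref{ssec:model}.
\begin{enumerate}
\item For all sufficiently large $d$, two rounds with $O(\log d)$-bit messages achieve the constant $0.385$ (Theorem~\ref{thm:main}).
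\item For every $d\ge2$, two rounds achieve a constant strictly larger than $C_1$ (Theorem~\ref{thm:all}). This part uses two simpler algorithms.
\item One round cannot exceed $C_1+o(1)$. For large even $d$, two rounds cannot exceed $0.407$, already on graphs of girth at least five (Theorem~\ref{thm:limits}).
\end{enumerate}
In particular, the constants $0.417$ and $0.450$ above cannot be extended to triangle-free graphs in two rounds.

Some ingredients are borrowed. Sending the newly predictable part of the final output is the principle of incremental approximate message passing~\cite{ams21}. As we recall, signals of the form ``own sign times an even function'' have also appeared in informal work on quadratic forms with $\pm1$ coefficients, and we claim no novelty for this form. Our test for $4$-cycles is the sketch of Alon, Matias, and Szegedy~\cite{ams99}.

\section{Algorithm Design and Analysis}

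We first fix the model. We then analyse rule \eqref{eq:WY} on a single edge, add the fallback rule, treat all degrees, and state the limits.

\subsection{Model of Distributed Computing}\label{ssec:model}

Every node holds a random \emph{seed}, and every edge holds one seed at each of its ends. All seeds are independent and uniform in $[0,1]$. The \emph{$j$-view} of $v$ is the graph formed by the edges that have an endpoint at distance less than $j$ from $v$, rooted at $v$ and labelled with its seeds. A \emph{$j$-round algorithm} for degree $d$ is a measurable, isomorphism-invariant function that maps the $j$-view of $v$ to $c(v)\in\{-1,1\}$.

As in~\cite{hrss}, views carry no port numbers. To run an algorithm in a network, the two endpoints of each edge draw its seeds and exchange them in the first round. Note that an edge $\{u,v\}$ is cut with probability $(1-\E[c(u)c(v)])/2$.

\subsection{Weighted Votes}

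Let $t=0.8$, $r=0.94$, and $s=\sqrt{1-r^2}$. Let $W$ and $Y$ be jointly Gaussian, each standard, with correlation $r$. Define
\[
 H(x)=\Pr\bigl[|Y|<t\mid W=x\bigr],\qquad \nu^2=\operatorname{Var}H(W),\qquad
 h(x)=r+s\,\frac{H(x)-m(t)}{\nu}.
\]
The function $h$ is even and smooth, and it is bounded together with each of its derivatives. Moreover $\E h(W)=r$ and $\E h(W)^2=1$.

For $\epsilon>0$ let $f(y)=2\Phi(y/\epsilon)-1$, a smooth odd approximation of the sign function. With $S$ an independent uniform sign, put
\[
 C=\E\bigl[f'(tS-Y)\bigr]\cdot\E\bigl[S\,h(W)\,f(tS-Y)\bigr].
\]

\begin{lemma}\label{lem:const}
If $\epsilon$ is small enough, then $C>0.3855$.
\end{lemma}
\begin{proof}
As $\epsilon\to0$, the first factor tends to $2\varphi(t)$. The second tends to $\E[h(W)H(W)]=r\,m(t)+s\nu$.

Let $Y'$ be a conditionally independent copy of $Y$ given $W$. The pair $(Y,Y')$ has correlation $r^2=\cos\psi$, where $\psi<0.4874$. The derivative of a bivariate normal distribution function with respect to the correlation is its density, so
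\[
 \Pr[Y<t\le Y']=\frac1{2\pi}\int_0^\psi e^{-t^2/(1+\cos x)}\,dx\le\frac{\psi}{2\pi}e^{-t^2/2}.
\]
Hence
\[
 \nu^2=\Pr\bigl[|Y|<t,\ |Y'|<t\bigr]-m(t)^2\ge m(t)-m(t)^2-\frac\psi\pi e^{-t^2/2}>0.1315 .
\]
With $m(t)=0.57628\ldots$, $2\varphi(t)=0.57938\ldots$, and $s=0.34117\ldots$, the limit of $C$ exceeds $0.57938\cdot0.6654>0.3855$.
\end{proof}

Fix such an $\epsilon$. From now on $K$ and the constants in $O(\cdot)$ are absolute, and $K$ may change from line to line. Put
\[
 x_v=f(tS_v-Y_v).
\]

We measure $4$-cycles as follows. Let $\cod(u,z)=|N(u)\cap N(z)|$, including the case $z=u$. For a node $u$ and an edge $\{u,v\}$, define
\[
 \lambda_u=\frac1{d^3}\sum_{z\in V}\cod(u,z)^2,\qquad
 \gamma_{uv}=\frac1{d^2}\sum_{b\in N(v)}\cod(u,b).
\]
Thus $d^3\lambda_u$ counts closed $4$-walks at $u$, and $d^2\gamma_{uv}$ counts $3$-walks from $u$ to $v$. We have $1/d\le\lambda_u\le1$, and the average of $\gamma_{uv}$ over $v\in N(u)$ is $\lambda_u$. By Cauchy--Schwarz,
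\begin{equation}\label{eq:cs}
 \frac1{d^2}\sum_{z\in T}\cod(u,z)\le\sqrt{\lambda_u}\quad\text{whenever }|T|\le d.
\end{equation}
In particular $\gamma_{uv}\le\sqrt{\lambda_u}$.

\begin{lemma}\label{lem:edge}
For every edge $\{u,v\}$ of a $d$-regular triangle-free graph,
\[
 \Bigl|\E[x_ux_v]+\frac{2C}{\sqrt d}\Bigr|\le K(\lambda_u+\lambda_v)^{1/4}\Bigl(\gamma_{uv}+\frac1{\sqrt d}\Bigr).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:edge}.
\end{proof}

The point is the small factor in front of $\gamma_{uv}$. It lets a rarely used fallback rule pay for the error.

\subsection{Graphs with Many 4-Cycles}

Let $\theta=d^{-1/5}$, and choose $\delta\in[d^{-1/20},2d^{-1/20}]$ so that $\delta/d^2$ is a power of two. We use two more sources of randomness, independent of the bits $S_v$.

First, each node $z$ draws another uniform sign $S'_z$, and node $v$ computes
\[
 T_v=d^{-3/2}\sum_{a\in N(v)}\sum_{z\in N(a)}S'_z=d^{-3/2}\sum_z\cod(v,z)S'_z .
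\]
Second, each edge is \emph{marked} independently with probability $\delta/d^2$, and the two ends of a marked edge get opposite random signs. Node $v$ \emph{sees} an edge if it has an endpoint in $N(v)$. There are exactly $d^2$ such edges, and each has only one endpoint in $N(v)$. The output of $v$ is chosen as follows.
\begin{enumerate}
\item If $v$ sees no marked edge and $|T_v|\le\theta$, then $v$ is \emph{active}. It outputs a random sign with mean $x_v$, using fresh randomness.
\item If $v$ sees exactly one marked edge, it \emph{follows} that edge: it outputs the sign of the end that lies in $N(v)$.
\item Otherwise $v$ outputs a fresh uniform sign.
\end{enumerate}
The first round distributes the bits and decides the marks. In the second round each node sends its two sums, the number of its marked edges, and its sign if that number is one. All messages have $O(\log d)$ bits.

\begin{theorem}\label{thm:main}
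There is a $d_0$ such that for all $d\ge d_0$, on every $d$-regular triangle-free graph, this two-round algorithm satisfies
\[
 \E[w(c)]\ge\frac12+\frac{0.385}{\sqrt d}.
\]
\end{theorem}
\begin{proof}
Fix an edge $\{u,v\}$, and condition on the set of marked edges and on the bits $S'$. If both nodes are active, the mean of $c(u)c(v)$ is $\E[x_ux_v]$. If both follow the same edge, they use different ends of it, as they have no common neighbour, and $c(u)c(v)=-1$. In all other cases the mean is $0$.

There are $d^2\gamma_{uv}$ edges seen by both nodes, and at most $2d^2$ seen by at least one. So for large $d$ they follow the same edge with probability at least $\delta(1-2\delta)\gamma_{uv}\ge\delta\gamma_{uv}/2$.

Let $p$ be the probability that both are active. The variable $T_u$ has variance $\lambda_u$, and its coefficients are at most $d^{-1/2}\le\theta$. Chebyshev's inequality and the Berry--Esseen theorem give, respectively,
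\[
 p\ge1-2\delta-\frac{\lambda_u+\lambda_v}{\theta^2},\qquad
 p\le\min\Bigl\{1,\frac{K\theta}{\sqrt{\lambda_u}},\frac{K\theta}{\sqrt{\lambda_v}}\Bigr\}.
\]
The second bound implies $p(\lambda_u+\lambda_v)^{1/4}\le K\sqrt\theta$. By Lemma~\ref{lem:edge},
\[
 \E[c(u)c(v)]\le-\frac{2C}{\sqrt d}+\frac{K(\delta+\sqrt\theta)}{\sqrt d}
 +\frac{K(\lambda_u+\lambda_v)}{\theta^2\sqrt d}+K\sqrt\theta\,\gamma_{uv}-\frac{\delta\gamma_{uv}}2 .
\]
Now average over the edges, and let $\bar\lambda$ be the average of $\lambda_u$ over the nodes. The last three terms average to at most $(Kd^{-1/10}-\delta/2)\bar\lambda$, which is negative for large $d$. Hence $\E[w(c)]\ge1/2+(C-O(d^{-1/20}))/\sqrt d$, and Lemma~\ref{lem:const} completes the proof.
\end{proof}

\subsection{Every Degree}

For a guarantee in every degree we use the extra round differently: the first round makes the bits of adjacent nodes negatively correlated, and the second runs a known one-round rule. We begin with the hyperplane rule of~\cite{carlson,tpm}.

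\begin{lemma}\label{lem:gauss}
Let $d\ge2$ and $\rho=(1+\sqrt{4d-3})/2$. There is a two-round algorithm that cuts each edge of a $d$-regular triangle-free graph with probability at least $1/2+\arcsin(\rho/d)/\pi$.
\end{lemma}
\begin{proof}
Turn the seed at the end $a$ of each edge $\{a,b\}$ into a standard Gaussian $g_{ab}$, and put $Z_a=(2d)^{-1/2}\sum_{b\in N(a)}(g_{ab}-g_{ba})$. The vector $Z$ has covariance $\mathbf I-\mathbf A/d$, where $\mathbf A$ is the adjacency matrix. With $\tau=\rho-1$, node $v$ outputs the sign of coordinate $v$ of $(\tau\mathbf I-\mathbf A)Z$. This vector has covariance
\[
 \tau^2\mathbf I-(2\tau+\tau^2/d)\mathbf A+(1+2\tau/d)\mathbf A^2-\mathbf A^3/d .
\]
There are no triangles and $\rho^2=\rho+d-1$, so the diagonal entries are $\tau^2+2\tau+d=\rho+2d-2$. On an edge, $\mathbf A^2$ vanishes and $\mathbf A^3$ is at least $2d-1$. So the entry is at most
\[
 -(\tau^2+2\tau d+2d-1)/d=-\rho(\rho+2d-2)/d .
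\]
The correlation is therefore at most $-\rho/d$. Two centred jointly Gaussian variables with correlation $-x$ differ in sign with probability $1/2+\arcsin(x)/\pi$.
\end{proof}

For $d=2$ the bound is $4/5$, which the $5$-cycle shows to be optimal. Next we treat the threshold rule. Let $n=d-1$, let $\Sigma$ be a sum of $n$ independent uniform signs, and for a positive integer $k\equiv n\pmod2$ put
\[
 p_k=\Pr[\Sigma=k],\qquad m_k=\Pr[-k<\Sigma\le k].
\]
The one-round threshold rule cuts an edge with probability $1/2+m_kp_k$~\cite{hrss}.

\begin{lemma}\label{lem:match}
There is a two-round algorithm that cuts each edge of a $d$-regular triangle-free graph with probability at least
\[
 \frac12+\frac{2n\,m_kp_k+m_k^2/2}{2n+1}.
\]
\end{lemma}
\begin{proof}
Give each edge a uniform priority in $[0,1]$ and opposite random signs at its ends. Each node $v$ picks its edge of lowest priority and lets $S_v$ be the sign at its own end. The edges picked by both endpoints form a matching, which contains a given edge with probability $1/(2n+1)$. Given the matching, partners have opposite bits and the bits are otherwise independent.

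In the second round, $v$ collects the bits of its neighbours and replaces that of its partner, if it has one, by a fresh bit. It outputs $-S_v$ if $S_v$ times the sum of these $d$ bits exceeds $k$, and $S_v$ otherwise.

Fix an edge $\{u,v\}$, and condition on the matching, $S_u$, and $S_v$. Each of $c(u)$ and $c(v)$ is a non-increasing function of its remaining input bits. These bits are uniform and independent, except that some inputs of $u$ may be the negatives of inputs of $v$. By Harris's inequality~\cite{harris}, applied after negating the inputs of $v$, the conditional covariance is at most $0$.

If the edge is unmatched, the conditional means are $m_kS_u-p_kS_v$ and $m_kS_v-p_kS_u$. Their product has expectation $-2m_kp_k$. If the edge is matched, the means are $m_kS_u$ and $m_kS_v=-m_kS_u$, with product $-m_k^2$.
\end{proof}

\begin{theorem}\label{thm:all}
For every $d\ge2$ there is a two-round algorithm that cuts each edge of every $d$-regular triangle-free graph with probability strictly greater than
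\[
 \frac12+\frac{C_1}{\sqrt d}.
\]
\end{theorem}
\begin{proof}
Use Lemma~\ref{lem:gauss} for $d\le64$ and Lemma~\ref{lem:match} for $d\ge65$. The estimates are in Appendix~\ref{app:all}.
\end{proof}

Together, Theorems~\ref{thm:main} and~\ref{thm:all} show that a single constant larger than $C_1$ is achieved in two rounds for all $d\ge2$.

\subsection{Limits of One and Two Rounds}

\begin{theorem}\label{thm:limits}
The following hold in the model of Section~\ref{ssec:model}.
\begin{enumerate}
\item[(a)] Every one-round algorithm has $\E[w(c)]\le1/2+(C_1+o(1))/\sqrt d$ on every $d$-regular triangle-free graph. The term $o(1)$ depends only on $d$.
\item[(b)] For all sufficiently large even $d$, every two-round algorithm has $\E[w(c)]\le1/2+0.407/\sqrt d$ on some $d$-regular graph of girth at least five.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:limits}.
\end{proof}

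By part (a), the tuned threshold rule is asymptotically optimal among all one-round algorithms, even though it needs only one random bit per node.

\section{Conclusions}

For large even degrees, the best constant on triangle-free graphs is $C_1+o(1)$ in one round and lies between $0.385$ and $0.407$ in two rounds. We have not closed this gap, and we have not computed $d_0$. Theorem~\ref{thm:limits} concerns classical algorithms in the stated model and does not bound the size of a maximum cut.

The guarantee of Theorem~\ref{thm:all} holds edge by edge, which gives two extensions.
\begin{enumerate}
\item It holds for arbitrary non-negative edge weights.
\item It holds for triangle-free graphs of \emph{maximum} degree $d$. As in~\cite{hrss}, a node of smaller degree simulates its missing neighbours, now together with their own neighbours.
\end{enumerate}
The proof of Theorem~\ref{thm:main} averages over the edges, and we claim it only for regular unweighted graphs.

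\appendix

\section{Proof of Lemma~\ref{lem:edge}}\label{app:edge}

Write $\lambda=\lambda_u+\lambda_v$ and $\gamma=\gamma_{uv}$. Both $\sqrt\gamma$ and $d^{-1/2}$ are $O(\lambda^{1/4})$. Let $A=N(u)\setminus\{v\}$ and $B=N(v)\setminus\{u\}$, and let $L$ consist of all nodes outside $N(u)\cup N(v)$. The sets $A$ and $B$ are disjoint and independent. For $a\in A$ we have
\[
 W_a=\frac{S_u}{\sqrt d}+p_a+o_a,\qquad
 p_a=\frac1{\sqrt d}\sum_{b\in N(a)\cap B}S_b,\qquad
 o_a=\frac1{\sqrt d}\sum_{z\in N(a)\cap L}S_z .
\]
Put $k_a=|N(a)\cap B|$. All definitions have a symmetric version with $(u,A)$ and $(v,B)$ exchanged. The number of edges between $A$ and $B$ is $\sum_ak_a=\sum_bk_b\le\gamma d^2$.

If the coefficients $c_a$ do not depend on the bits $S_A$, then Khintchine's and Minkowski's inequalities give, for $j\in\{2,4\}$,
\begin{equation}\label{eq:kh}
 \Bigl\|\frac1{\sqrt d}\sum_{a\in A}S_ac_a\Bigr\|_j\le K\Bigl(\frac1d\sum_{a\in A}\|c_a\|_j^2\Bigr)^{1/2}.
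\end{equation}
In particular this norm is $O(\sqrt\gamma)$ if $|c_a|\le K|p_a|$.

\paragraph{Removing the edge.}
Define
\begin{align*}
 Y_u^\circ&=\frac1{\sqrt d}\sum_{a\in A}S_a\,h(o_a+p_a), &
 \bar Y_u&=\frac1{\sqrt d}\sum_{a\in A}S_a\,h(o_a),\\
 R_u&=\frac1{\sqrt d}\sum_{a\in A}S_a\,h'(o_a+p_a), &
 W_u^\circ&=\frac1{\sqrt d}\sum_{a\in A}S_a .
\end{align*}
By Taylor's theorem and \eqref{eq:kh}, $Y_u=Y_u^\circ+d^{-1/2}(S_uR_u+S_vh(W_v^\circ))$ up to an error of $L^4$ norm $O(1/d)$. Hence $x_u=X_u-d^{-1/2}D_u$ up to an error of $L^2$ norm $O(1/d)$, where
\[
 X_u=f(tS_u-Y_u^\circ),\qquad D_u=f'(tS_u-Y_u^\circ)\bigl(S_uR_u+S_vh(W_v^\circ)\bigr).
\]
Thus
\[
 \E[x_ux_v]=\E[X_uX_v]-\frac{\E[D_uX_v]+\E[D_vX_u]}{\sqrt d}+O(1/d).
\]
By symmetry it suffices to prove
\begin{equation}\label{eq:goals}
 \E[D_uX_v]=C+O(\lambda^{1/4})\qquad\text{and}\qquad \E[X_uX_v]=O(\gamma\lambda^{1/4}).
\end{equation}

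\paragraph{The main term.}
Replace all $p_a$ and $p_b$ by $0$ in $Y_u^\circ$, $Y_v^\circ$, and $R_u$. By \eqref{eq:kh} this changes $\E[D_uX_v]$ by $O(\sqrt\gamma)$. Now condition on $S_L$. The variable $f(tS_v-\bar Y_v)$ has conditional mean zero and is independent of $(S_u,S_A)$, so the term containing $R_u$ vanishes. What remains is the expectation of
\begin{equation}\label{eq:prod}
 \E\bigl[f'(tS_u-\bar Y_u)\mid S_L\bigr]\cdot\E\bigl[S_v\,h(W_v^\circ)\,f(tS_v-\bar Y_v)\mid S_L\bigr].
\end{equation}
Given $S_L$, the pair $(W_v^\circ,\bar Y_v)$ is a sum of independent centred vectors of size $O(d^{-1/2})$. Its covariance entries are $d^{-1}\sum_{b\in B}h(o_b)^j$ for $j=0,1,2$.

These entries are within $O(\lambda^{1/4})$ in $L^1$ of $\E h(W)^j$, which are the covariance entries $1,r,1$ of $(W,Y)$. Indeed, replacing each $o_b$ by $W_b$ costs $O(\sqrt\gamma+d^{-1/2})$, and $\E h(W_b)^j=\E h(W)^j+O(d^{-1/2})$. Moreover, flipping $S_z$ changes $d^{-1}\sum_bh(W_b)^j$ by at most $K\cod(v,z)d^{-3/2}$. So the variance of this sum is at most $K\lambda_v$ by the Efron--Stein inequality.

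The test functions in \eqref{eq:prod} have bounded derivatives. Replacing the signs $S_b$ by Gaussians one at a time therefore costs $O(d^{-1/2})$, and the resulting Gaussian expectation is a Lipschitz function of the covariance. The same holds at $u$. So the two bounded factors in \eqref{eq:prod} are within $O(\lambda^{1/4})$ in $L^1$ of the two factors of $C$. This proves the first half of \eqref{eq:goals}.

\paragraph{Parity.}
Flipping $S_u$ and all of $S_A$ negates $X_u$, and $X_v$ does not depend on $S_u$. So in $\E[X_uX_v]$ we may replace $X_v$ by its odd part in $S_A$. For the same reason we may then replace $X_u$ by its odd part in $S_B$. Put
\[
 \eta_a=\frac{h(o_a+p_a)-h(o_a-p_a)}2,\qquad \Delta_u=\frac1{\sqrt d}\sum_{a\in A}S_a\eta_a .
\]
By \eqref{eq:kh}, both $\Delta_u$ and $Y_u^\circ-\bar Y_u$ have $L^4$ norm $O(\sqrt\gamma)$. Expanding $f$ around $tS_u-\bar Y_u$, we see that the odd part of $X_u$ is $-f'(tS_u-\bar Y_u)\Delta_u$ up to an error of $L^2$ norm $O(\gamma)$.

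Let $g(y)=(f'(t-y)+f'(-t-y))/2$. Averaging over $S_u$ and $S_v$ gives
\[
 \E[X_uX_v]=\E\bigl[g(\bar Y_u)g(\bar Y_v)\Delta_u\Delta_v\bigr]+O(\gamma^{3/2})
 =\frac1d\sum_{a\in A,\,b\in B}\E[P_{ab}P_{ba}]+O(\gamma^{3/2}),
\]
where
\[
 P_{ab}=\E\bigl[S_a\,g(\bar Y_u)\,\eta_b\mid S_L\bigr],\qquad
 P_{ba}=\E\bigl[S_b\,g(\bar Y_v)\,\eta_a\mid S_L\bigr].
\]
Here we used that, given $S_L$, the first integrand depends only on $S_A$ and the second only on $S_B$.

\paragraph{Non-adjacent pairs.}
If $a\notin N(b)$, then $S_a\eta_b$ changes sign when we flip $S_a$, and also when we flip all bits in $N(b)\cap A$. Averaging over these flips replaces $g(\bar Y_u)$ by a mixed second difference. Given $S_L$, one increment is $O(d^{-1/2})$ and the other has $L^2$ norm $O(\sqrt{k_b/d})$. As $|\eta_b|\le K|p_b|$, we get $|P_{ab}|\le Kk_bd^{-3/2}$. These pairs contribute at most $Kd^{-4}\sum_{a,b}k_ak_b\le K\gamma^2$.

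\paragraph{Adjacent pairs.}
Let $a\in N(b)$. Write $\bar Y_u=y+S_ah(o_a)/\sqrt d$, and average over $S_a$ first:
\[
 P_{ab}=\E[\Psi(y)\mid S_L],\qquad
 \Psi(y)=\frac12\sum_{S_a=\pm1}S_a\,g\Bigl(y+\frac{S_ah(o_a)}{\sqrt d}\Bigr)\,\eta_b .
\]
Flipping $S_a$ changes the bounded quantity $\eta_b$ by $O(d^{-1/2})$. Hence $\Psi$ and $\Psi'$ are $O(d^{-1/2})$. The same holds for $P_{ba}$.

Let a star denote the effect of flipping all bits in $T=N(b)\cap L$. Then $o_b^*=-o_b$. As $h$ is even, $\eta_b^*=-\eta_b$ and $h(o_b^*)=h(o_b)$. As $G$ is triangle-free, $T$ is disjoint from $N(a)$, so $o_a$ and $\eta_a$ are unchanged. Therefore
\[
 \|P_{ab}^*+P_{ab}\|_2\le\frac K{\sqrt d}\|\bar Y_u^*-\bar Y_u\|_2,\qquad
 \|P_{ba}^*-P_{ba}\|_2\le\frac K{\sqrt d}\|\bar Y_v^*-\bar Y_v\|_2 .
\]
By \eqref{eq:kh} and \eqref{eq:cs}, $\|\bar Y_u^*-\bar Y_u\|_2^2\le Kd^{-2}\sum_{z\in T}\cod(u,z)\le K\sqrt\lambda$, and likewise for $v$. The flip preserves the distribution, so
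\[
 2\E[P_{ab}P_{ba}]=\E\bigl[(P_{ab}+P_{ab}^*)P_{ba}+P_{ab}^*(P_{ba}^*-P_{ba})\bigr]=O(\lambda^{1/4}/d).
\]
There are at most $\gamma d^2$ adjacent pairs, so they contribute $O(\gamma\lambda^{1/4})$. This proves the second half of \eqref{eq:goals}.\qed

\section{Proof of Theorem~\ref{thm:all}}\label{app:all}

\paragraph{Small degrees.}
Let $2\le d\le64$ and $y=d^{-1/2}$. Since $\arcsin x\ge x+x^3/6$ and $\rho/d\ge y$,
\[
 \sqrt d\,\arcsin(\rho/d)\ge\sqrt{1-3y^2/4}+y/2+y^2/6 .
\]
The right-hand side is concave in $y$, and it exceeds $1.059>\pi C_1$ at both $y=1/8$ and $y=1/\sqrt2$. So Lemma~\ref{lem:gauss} suffices.

\paragraph{Large degrees.}
Let $n=d-1\ge64$ and $F=2\varphi m$. The maximum in \eqref{eq:C1} is at the root $t_*\in(0.876,0.878)$ of $2\varphi(t)=t\,m(t)$. Choose $k\equiv n\pmod2$ with
\[
 e=k-t_*\sqrt n\in[-0.85,1.15],
\]
and put $x=k/\sqrt n\in[0.769,1.022]$. The bound of Lemma~\ref{lem:match} equals $1/2+Q/\sqrt d$, where
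\[
 Q=\sqrt{1-(2n+1)^{-2}}\;m_k\Bigl(\sqrt n\,p_k+\frac{m_k}{4\sqrt n}\Bigr).
\]

For $|j|\le k$ with $j\equiv n\pmod 2$, put $z=j/\sqrt n$ and $y=j/n$. Stirling's formula, with its logarithmic error for $n!$ between $1/(12n+1)$ and $1/(12n)$~\cite{robbins}, gives
\[
 \ln\frac{\sqrt n\,\Pr[\Sigma=j]}{2\varphi(z)}\ge\frac{y^2}2-\frac{ny^4}{12(1-y^2)}-\frac1{3n(1-y^2)}+\frac1{12n+1}
 \ge\frac{z^2/2-0.085z^4-0.256}n .
\]
The last expression is positive for $z=x$, and it is always at least $-0.256/n$. Thus $\sqrt n\,p_k\ge2\varphi(x)$, and $m_k$ is at least $1-0.256/n$ times the trapezoidal sum for $\int_{-x}^x\varphi$ with step $2/\sqrt n$. As $|\varphi''|\le\varphi(0)$, the error of that sum is at most $0.266x/n\le0.393\,m(x)/n$. Hence $m_k\ge(1-0.65/n)\,m(x)$. The square root in $Q$ is at least $1-0.004/n$, and so
\[
 Q\ge F(x)-\frac{0.221}n+\frac{0.244\,m(x)^2}{\sqrt n}.
\]
On $[0.769,1.022]$ we have $-F''(z)=(1-z^2)F(z)+12z\varphi(z)^2\le0.96$. Therefore $F(x)\ge C_1-0.48e^2/n$, and
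\[
 n(Q-C_1)\ge0.244\,m(x)^2\sqrt n-0.221-0.48e^2 .
\]
If $e\le0$, then $m(x)\ge0.558$, and the right-hand side is at least $0.607-0.221-0.347>0$.

If $e\ge0$, then $m(x)\ge0.618+0.47e/\sqrt n$. The right-hand side is at least $0.524+0.141e-0.48e^2$, which is positive on $[0,1.15]$.\qed

\section{Proof of Theorem~\ref{thm:limits}}\label{app:limits}

We first show that a good two-round algorithm cannot correlate its output with the seeds of single second neighbours. We then bound what it can gain without doing so. All terms $o(1)$ are uniform over algorithms.

\paragraph{Orthogonal decomposition.}
Let $\omega_v$ be the seed of node $v$, and regard the two seeds of an edge as one variable $\omega_{uv}$. The Hoeffding decomposition~\cite[Chapter~8]{od} writes $c(v)=\sum_\Lambda c_v^\Lambda$. Here $\Lambda$ ranges over sets of seeds, and $c_v^\Lambda$ depends only on $\Lambda$ and has mean zero in each of its variables. Call $\|c_v^\Lambda\|_2^2$ the \emph{mass} of $\Lambda$ at $v$. The masses sum to $1$, and
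\[
 \E[c(u)c(v)]=\sum_\Lambda\E[c_u^\Lambda c_v^\Lambda].
\]
A family of sets with total masses $\mu$ at $u$ and $\mu'$ at $v$ contributes at most $\sqrt{\mu\mu'}$ in absolute value.

If the girth is at least five, the $2$-view of $v$ is a rooted tree with $d$ branches. The branch of a neighbour $a$ consists of $\omega_a$, $\omega_{va}$, and a \emph{lower part}: the seeds of the other edges at $a$ and of their other endpoints. Automorphisms of the tree preserve masses, which gives the following.
\begin{itemize}
\item[(S)] The sets that meet a given branch, and at most $j$ branches in all, have total mass at most $j/d$. The same holds with lower parts in place of branches.
\end{itemize}
Fix an edge $\{u,v\}$. The seeds common to both views are:
\begin{itemize}
\item $Z=\{\omega_u,\omega_v,\omega_{uv}\}$;
\item the lower part $L_u$ of the branch of $u$ in the view of $v$, and symmetrically $L_v$;
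\item the set $\Omega$ of seeds of nodes at distance two from both $u$ and $v$.
\end{itemize}
Let $\Gamma$ be the contribution of the sets disjoint from $\Omega$. It depends only on the algorithm. Define
\[
 g_u=c_u^{\{\omega_u\}},\qquad y_u=\E[c(u)\mid 1\text{-view of }u],\qquad \bar y_u=y_u-\E[c(u)\mid Z].
\]
The empty set contributes a square. The sets $\{\omega_u\}$ and $\{\omega_v\}$ contribute $\E[c(v)g_u]$ each. The other subsets of $Z$ have mass at most $1/d$ at both nodes by (S), and so do the sets that meet both $L_u$ and $L_v$. The sets that meet $L_u$ but not $L_v$ contribute $\E[c(v)\bar y_u]$, and symmetrically. Hence
\begin{equation}\label{eq:Gamma}
 \Gamma\ge2\E\bigl[c(v)(g_u+\bar y_u)\bigr]-\frac2d .
\end{equation}
By (S), the right-hand side is $O(d^{-1/2})$.

For a one-round algorithm on any triangle-free graph, the two views share only $Z$. So the same argument bounds $\E[c(u)c(v)]$ from below by $2\E[c(v)g_u]-2/d$.

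\paragraph{A graph with many 5-cycles.}
Let $d=2k$, and let $\ell$ be a prime with $5k\le\ell\le10k$. Choose disjoint sets $X_i\subseteq\mathbb F_\ell$ of size $k$, for $i\in\mathbb Z_5$. Layer $i$ of the graph $G_d$ is $X_i\times\mathbb F_\ell$. Nodes $(x,y)$ and $(x',y')$ in consecutive layers are adjacent if $y+y'=xx'$. This is a subgraph of the polarity graph of~\cite{ers}.

The graph $G_d$ is $d$-regular. It has no triangles, as it maps to a $5$-cycle. It has no $4$-cycles, as two distinct nodes have at most one common neighbour. For any $x_i\in X_i$, the five equations $y_i+y_{i+1}=x_ix_{i+1}$ have a solution. So there are at least $k^5$ five-cycles, while there are $5k^2\ell$ edges.

Each $5$-cycle through an edge gives a different element of its set $\Omega$, so the average of $|\Omega|$ is at least $k^3/\ell\ge d^2/40$. For each edge, all nodes of $\Omega$ lie in one layer. Hence a neighbour of $v$ has at most $d/2$ children in $\Omega$.

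\begin{lemma}\label{lem:five}
Let $\kappa=\|c_v^{\{\omega_z\}}\|_2$, where $z$ is at distance two from $v$. If a two-round algorithm has $\E[w(c)]\ge1/2$ on $G_d$, then $\kappa=o(1/d)$.
\end{lemma}
\begin{proof}
Fix an edge $\{u,v\}$ and a constant $j$, and consider the sets $\Lambda$ of common seeds that meet $\Omega$.

Suppose $|\Lambda\cap\Omega|>j$. Permute the children within each branch of $v$ other than that of $u$, at random. More than $j$ given children all land in $\Omega$ with probability at most $(2/3)^j$. So these sets have mass at most $(2/3)^j$ at $v$. From now on let $|\Lambda\cap\Omega|\le j$.

If $\Lambda$ meets $L_u$, it meets at most $j+1$ lower parts at $v$, including $L_u$. The case of $L_v$ is symmetric. If $\Lambda\subseteq Z\cup\Omega$ meets $Z$, then at one of the two nodes it meets the branch of the other node and at most $j+1$ branches in all. By (S), these cases contribute $O_j(d^{-1/2})$.

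Finally let $\Lambda\subseteq\Omega$ have $n$ elements, lying in $i$ branches of $u$ and $i'$ branches of $v$. Its orbit in the view of $u$ has size at least a constant times $d^{i+n}$. So its mass at $u$ is $O_j(d^{-i-n})$, and its mass at $v$ is $O_j(d^{-i'-n})$. A node of $\Omega$ is determined by its two branches, so there are $O_j(d^{i+i'})$ such sets. They contribute $O_j(d^{(i+i')/2-n})$, which is $o(1)$ unless $i=i'=n$. In that case $c_u^\Lambda=c_v^\Lambda$ by isomorphism invariance, so the contribution is non-negative. The sets with $n=1$ contribute $|\Omega|\kappa^2$.

As $j$ is arbitrary and $\Gamma\ge-o(1)$, we get $\E[c(u)c(v)]\ge|\Omega|\kappa^2-o(1)$. Averaging over the edges gives $d^2\kappa^2/40\le o(1)$.
\end{proof}

\paragraph{Two Gaussian facts.}
For $a\in[0,1]$ let $I(a)=2\varphi(z)$, where $m(z)=a$. The function $I$ is decreasing. The function $q\mapsto I(\sqrt q)$ is concave, because its derivative $-z/(2m(z))$ is decreasing.

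Let $\xi$ be a standard Gaussian. Among variables $|X|\le1$ with a given mean, a threshold function of $\xi$ maximises $\E[X\xi]$, and the maximum is $I(|\E X|)$. By conditioning and Jensen's inequality,
\begin{equation}\label{eq:iso}
 |\E[X\xi]|\le I\bigl(\|\E[X\mid\mathcal F]\|_2\bigr)\qquad\text{if $\xi$ is independent of $\mathcal F$.}
\end{equation}
We also use the central limit theorem in the following form. A sum of independent centred variables $X_i$ can be coupled with a centred Gaussian of the same variance so that their $L^1$ distance is $O((\sum_i\E|X_i|^3)^{1/3})$.

\paragraph{One round.}
Let $\alpha=\|g_v\|_2$. If $\alpha\ge d^{-1/4}$, put
\[
 U=-\frac1{\alpha\sqrt d}\sum_{u\in N(v)}g_u,\qquad\beta=\E[c(v)U].
\]
The sum $U$ has variance $1$ and summands $O(d^{-1/4})$. Using $U$ and extra randomness, construct a standard Gaussian $\xi_1$, independent of $\omega_v$, with $\E|U-\xi_1|=o(1)$. If $\alpha<d^{-1/4}$, put $\beta=0$ and let $\xi_1$ be independent of everything. In both cases
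\begin{equation}\label{eq:first}
 -\sqrt d\,\E[c(v)g_u]=\alpha\beta+o(1),\qquad\E[c(v)\xi_1]=\beta+o(1).
\end{equation}
By \eqref{eq:iso}, $|\beta|\le I(\alpha)+o(1)$. Since $\alpha I(\alpha)\le C_1$, part (a) follows.

\paragraph{Two rounds.}
If $\E[w(c)]<1/2$ on $G_d$, we are done. Otherwise $\kappa=o(1/d)$ by Lemma~\ref{lem:five}. We then run the algorithm on the bipartite double cover of $G_d$. It has girth at least six, so $\Omega$ is empty and $\E[c(u)c(v)]=\Gamma$. Define $\alpha$, $\beta$, and $\xi_1$ as above, so that \eqref{eq:first} holds.

Split $\bar y_u=l_u+r_u$, where $l_u=\sum_{a\in N(u)\setminus\{v\}}c_u^{\{\omega_a\}}$. The summands of $l_u$ are independent and bounded, and each has mass at most $1/d$. Hence $\E l_u^4=O(1)$ and
\[
 |\E[c(v)l_u]|\le d\cdot\kappa\cdot d^{-1/2}=o(d^{-1/2}).
\]
By Cauchy--Schwarz, $\beta^2$ is at most $d$ times the mass of one summand, so $\|l_u\|_2^2\ge\beta^2-1/d$. With $q=\|y_u\|_2^2$ and $\sigma=\|r_u\|_2$, orthogonality gives
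\begin{equation}\label{eq:budget}
 \alpha^2+\beta^2+\sigma^2\le q+1/d .
\end{equation}

Given the $1$-view of $v$, the variables $r_u$ for $u\in N(v)$ are independent and centred, with bounded fourth moments. We claim that the conditional variance of $R=-d^{-1/2}\sum_{u\in N(v)}r_u$ is $\sigma^2+o(1)$ in $L^1$.

Given $\omega_v$, this variance is an average of $d$ independent bounded variables with mean $\E[r_u^2\mid\omega_v]$. By (S), $r_u$ is within $d^{-1/2}$ in $L^2$ of
\[
 \tilde r_u=y_u-\E[c(u)\mid\omega_u]-\sum_{a\in N(u)}c_u^{\{\omega_a\}} .
\]
The function $\tilde r_u^2$ has bounded second moment and is symmetric in the neighbours of $u$. So $\E[\tilde r_u^2\mid\omega_v]$ has variance $O(1/d)$, and the claim follows.

We can therefore construct a standard Gaussian $\xi_2$, independent of $\xi_1$ and the $1$-view of $v$ taken together, with $\E|R-\sigma\xi_2|=o(1)$. Put $J=\E[c(v)\xi_2]$. Then $-\sqrt d\,\E[c(v)r_u]=\E[c(v)R]=\sigma J+o(1)$. By \eqref{eq:Gamma} and \eqref{eq:first},
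\[
 \E[w(c)]\le\frac12+\frac{\alpha\beta+\sigma J+o(1)}{\sqrt d}.
\]
Apply \eqref{eq:iso} to $\xi_2$ and the $1$-view of $v$, and also to a unit combination of $\xi_1,\xi_2$ and the seed $\omega_v$. This gives
\[
 |J|\le I(\sqrt q),\qquad\sqrt{\beta^2+J^2}\le I(\alpha)+o(1).
\]
By \eqref{eq:budget} and compactness, the next lemma completes the proof of part (b).

\begin{lemma}
Let $\alpha,\beta,\sigma,J\ge0$ satisfy $\alpha^2+\beta^2+\sigma^2\le q\le1$, $J\le I(\sqrt q)$, and $\beta^2+J^2\le I(\alpha)^2$. Then $\alpha\beta+\sigma J\le0.4062$.
\end{lemma}
\begin{proof}
The tangents of the concave function $I(\sqrt{\cdot}\,)$ at $z=0.8$ and $z=1.6$ give
\[
 I(\alpha)\le0.8099-0.694\alpha^2,\qquad q\le1.04-1.113J .
\]
Also $J\le I(0)<0.8$. If $J\ge0.27$, then
\[
 \alpha\beta+\sigma J\le\frac{q+J^2}2\le\frac{1.04-1.113J+J^2}2\le0.4062,
\]
since the last quadratic is convex and the bound holds at $J=0.27$ and $J=0.8$.

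Now let $J\le0.27$ and $P=\alpha\beta$. Taking $x=I(\alpha)$ shows that
\[
 P^2\le\max_{0\le x\le0.8099}\frac{(0.8099-x)(x^2-J^2)}{0.694}.
\]
This maximum is convex in $J^2$. It is at most $0.1135$ at $J=0$ and at most $0.0874$ at $J=0.27$. Hence $P^2\le0.1135-0.357J^2$, which implies $P\le P_0=0.337-0.53J^2$.

We have $\sigma^2\le1.04-1.113J-2P$. The function $P+J\sqrt{1.04-1.113J-2P}$ increases with $P$ as long as the radicand is at least $J^2$, and this holds for $P\le P_0$. So
\[
 \alpha\beta+\sigma J\le0.337-0.53J^2+J\sqrt{0.366-1.113J+1.06J^2}.
\]
The right-hand side is at most $0.406$ if and only if
\[
 J^2(0.29286-1.113J+0.7791J^2)\le0.069^2 .
\]
For $J\le0.27$ the left-hand side is at most $J^2(0.293-0.902J)\le4\cdot0.293^3/(27\cdot0.902^2)<0.0046<0.069^2$.
\end{proof}

\end{document}
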